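\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\def\dd{\mathrm d}
\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\Z{\mathbb Z}

\title[Minimal time at the threshold of accessibility]{The Minimal Time at the
Threshold of Accessibility in Zermelo Navigation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Time minimal control, Zermelo navigation problems, abnormal geodesics,
accessibility, blow-up of the value function.}
\subjclass[2020]{49K15, 93B03, 53C60, 37B65}

\begin{document}

\begin{abstract}
In this article, we study how fast the minimal time of a Zermelo navigation
problem on a closed $n$-manifold can blow up when the speed of the ship
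decreases to a positive threshold below which the target is not accessible.
For every current of class $C^{1,1}$, an excess of speed $\eps$ gives a minimal
time $O(\eps^{-(n+3)/4})$, and this exponent is optimal in that class for all
$n\ge2$. For $C^\infty$ currents on surfaces the optimal exponent is $1$. For
$C^\infty$ currents in dimension $n$, the optimal exponent of a bound uniform in
the end points lies between $(n-4)/4$ and $(n+3)/4$. We also show that long
minimizers follow abnormal geodesics.
\end{abstract}

\maketitle

\section*{Introduction}

We consider the time minimal control problem for the system
\begin{equation}
  \dot q=F_0(q)+u,\qquad \|u\|_g\le c,
  \label{eq:system}
\end{equation}
on a compact Riemannian manifold $(M,g)$ without boundary, of dimension $n\ge2$.
The vector field $F_0$ is the current, $c$ is the speed of the ship, and
$T_c(q_0,q_1)\in[0,+\infty]$ denotes the minimal time from $q_0$ to $q_1$. By the
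Maximum Principle \cite{pontryagin}, minimizers are projections of solutions of
the Hamiltonian system of
\[
  \bm M(q,p)=p\cdot F_0(q)+c\,\|p\|_g .
\]
These projections are the geodesics, and those of the level $\bm M=0$ are
{\it abnormal}.

The problem goes back to Zermelo and Carath\'eodory \cite{zermelo,caratheodory}.
Where the current is weak, $\|F_0\|_g<c$, the ship can move in all directions.
Where it is strong, $\|F_0\|_g>c$, the ship is confined to a cone bounded by the
abnormal directions. Bonnard, Rouot and Wembe \cite{brw} set out to relate
abnormal geodesics, accessibility and the value function. On surfaces they
showed that, under a nondegeneracy assumption, an abnormal geodesic has a cusp
on the boundary of the strong current domain, and that the value function jumps
along the arc which precedes it. See \cite{bcw} for surfaces of revolution and
\cite{cjs} for a general theory of strong currents.

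That analysis is local. On the whole manifold, abnormal geodesics can form
barriers behind which the value function is infinite. Each target $q_1$ then has
a {\it threshold speed} $c^*$: it is accessible from $q_0$ if $c>c^*$ and it is
not if $c<c^*$. The qualitative side of this transition is well studied. We
refer to \cite{davydov} for generic barriers on surfaces, to \cite{hy} for their
bifurcations, and to \cite{ck} for the dependence of control sets on the control
range. Our question is the quantitative one: {\it how large can the minimal time
be just above the threshold?} We assume $c^*>0$, so that we can take $c^*=1$
after a change of the unit of time, and we write $c=1+\eps$.

Two elementary cases give a first idea. To sail against a current of strength
$1-z^2$ across the level $z=0$ takes a time of order $\eps^{-1/2}$. To sail
against a current of strength $1$ across a band takes a time of order
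$\eps^{-1}$. In the other direction, erasing the loops of a trajectory at the
scale $\eps$ gives $T_{1+\eps}=O(\eps^{-n})$, as for chain recurrence times
\cite{rw}. We know of no better general estimate in the literature. The bounds
on travel times in \cite{bin,cns} require a current with zero or small
divergence, an assumption which rules out closed barriers.

The first objective of this article is to prove that, for every current of class
$C^{1,1}$,
\begin{equation}
  T_{1+\eps}(q_0,q_1)\le C\,\eps^{-\frac{n+3}{4}},
  \label{eq:main}
\end{equation}
and that this exponent is optimal in that class, in every dimension. No
genericity is assumed, and $C$ depends only on $(M,g)$ and on the norm of the
current. The exponent arises as follows. During a time $\eps^{-1/2}$, the excess
of speed builds up a lead of order $\eps^{1/2}$ over a geodesic, in the direction
of its adjoint vector. This lead can be traded for a displacement of order
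$\eps^{1/4}$ in the $n-1$ other directions. The ship thus has a choice of points
of volume $\eps^{(n+1)/4}$, and $M$ has room for only $\eps^{-(n+1)/4}$ such sets.
The bound is attained by a long chain of small islands of weak current inside a
strong current. We also prove that a minimizer, whatever its duration, spends
only a bounded time away from the abnormal geodesics.

The second objective is the case of a fixed $C^\infty$ current. On surfaces,
which is the setting of \cite{brw}, the exponent drops from $5/4$ to $1$: one has
$T_{1+\eps}=O(\eps^{-1-\delta})$ for every $\delta>0$, so that the band is
essentially the worst case. This fails in large dimension. For every
$\beta<(n-4)/4$ we construct a $C^\infty$ current for which no bound
$C\eps^{-\beta}$ holds uniformly in the end points. Hence smoothness does not
improve the coefficient $1/4$ of the dimension in \eqref{eq:main}.

The article has three main sections. Section \ref{sec:general} fixes the
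notations and describes the trajectories near a geodesic. Section \ref{sec:c11}
treats $C^{1,1}$ currents and contains the proof of \eqref{eq:main} and of its
optimality. Section \ref{sec:smooth} treats $C^\infty$ currents.

\section{General concepts and results for navigation with a variable speed}
\label{sec:general}

\subsection{Notations and concepts}

The metric $g$ is smooth and we use it to identify vectors and covectors. The
current is of class $C^{1,1}$, and $\Lambda$ is a bound for $\|F_0\|$, for
$\|\nabla F_0\|$ and for the Lipschitz constant of $\nabla F_0$. A
{\it $c$-trajectory} is a Lipschitz curve satisfying \eqref{eq:system} a.e. It is
also a $c'$-trajectory for $c'\ge c$, so that $T_c$ is nonincreasing in $c$.

\begin{definition}
The threshold speed is $c^*(q_0,q_1)=\inf\{c;\ T_c(q_0,q_1)<\infty\}$. We set
\[
  \Theta(\eps)=\sup\{T_{1+\eps}(q_0,q_1);\ c^*(q_0,q_1)\le1\},\qquad
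  \beta(F_0)=\limsup_{\eps\to0}\frac{\log\Theta(\eps)}{\log(1/\eps)},
\]
and we call $\beta(F_0)$ the exponent of the current.
\end{definition}

Until the end of Section \ref{sec:upper} we take $1\le c\le2$, and all constants
depend only on $(M,g)$ and $\Lambda$. The value of $C$ may change from line to
line.

\subsection{Maximum Principle}

If $0<T=T_c(q_0,q_1)<\infty$, Filippov's theorem gives a minimizer
$\gamma:[0,T]\to M$. We denote by a prime the covariant derivative along $\gamma$
and we set $A(t)=\nabla F_0(\gamma(t))$. By the Maximum Principle there is a
nowhere vanishing adjoint vector $p$ such that
\begin{equation}
  \dot\gamma=F_0(\gamma)+c\,\nu,\qquad \nu=\frac{p}{\|p\|},\qquad p'=-A^*p,
  \label{eq:pmp}
\end{equation}
and $\bm M=\langle p,\dot\gamma\rangle$ is a nonnegative constant. In particular
$\|\nu'\|\le\Lambda$ and $\log\|p\|$ is $\Lambda$-Lipschitz.

\begin{definition}
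The normalized Hamiltonian of $\gamma$ is
$h=\bm M/\|p\|=c+\langle\nu,F_0\rangle$. It vanishes identically in the abnormal
case and is positive otherwise.
\end{definition}

\subsection{Trajectories near a geodesic}

\begin{lemma}
There is a constant $K_0$ with the following property. Let $\eps\ge0$ and let
$\xi$ be a Lipschitz vector field along an arc of $\gamma$ such that, a.e.,
$\|\xi\|+\|\xi'\|\le1$ and
\begin{equation}
  \frac1{\|p\|}\frac{\dd}{\dd t}\langle p,\xi\rangle
  +K_0\left(\|\xi\|^2+\|\xi'\|^2\right)\le\eps .
  \label{eq:tube}
\end{equation}
Then $q(t)=\exp_{\gamma(t)}\xi(t)$ is a $(c+\eps)$-trajectory.
\label{lem:tube}
\end{lemma}

\begin{proof}
One has $\dot q=J(1)$, where $J$ is the Jacobi field along
$s\mapsto\exp_\gamma(s\xi)$ with initial value $\dot\gamma$ and initial derivative
$\xi'$. In a parallel frame along this curve, the Jacobi equation and Taylor's
formula give
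\[
  \dot q=\dot\gamma+\xi'+O(\|\xi\|^2),\qquad
  F_0(q)=F_0(\gamma)+A\xi+O(\|\xi\|^2).
\]
With $e=\xi'-A\xi$ we obtain
\[
  \|\dot q-F_0(q)\|\le\|c\nu+e\|+C\|\xi\|^2
  \le c+\langle\nu,e\rangle+\frac{\|e\|^2}{2c}+C\|\xi\|^2 .
\]
Finally $\langle p,e\rangle=\frac{\dd}{\dd t}\langle p,\xi\rangle$ by
\eqref{eq:pmp}.
\end{proof}

The next lemma is a form of the interior sphere property of accessibility sets,
see \cite{cf}.

\begin{lemma}
Let $K$ be a large enough constant. If the vectors $\xi_0$ at $\gamma(t)$ and
$\xi_1$ at $\gamma(t+1)$ satisfy
\begin{multline}
  \langle p(t),\xi_0\rangle-\langle p(t+1),\xi_1\rangle\\
  \ge K\min\{\|p(t)\|,\|p(t+1)\|\}\left(\|\xi_0\|^2+\|\xi_1\|^2\right),
  \label{eq:step}
\end{multline}
then a $c$-trajectory joins $\exp\xi_0$ to $\exp\xi_1$ in time $1$.
\label{lem:step}
\end{lemma}

\begin{proof}
Let $\Phi(s)$ be the resolvent of $\xi'=A\xi$ from $t$ to $t+s$, and take
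\[
  \xi(t+s)=\Phi(s)\left((1-s)\,\xi_0+s\,\Phi(1)^{-1}\xi_1\right),\qquad 0\le s\le1 .
\]
The resolvent preserves the product with $p$. Hence
$\frac{\dd}{\dd t}\langle p,\xi\rangle$ is the opposite of the left-hand side of
\eqref{eq:step}. Moreover $\|\xi\|+\|\xi'\|\le C(\|\xi_0\|+\|\xi_1\|)$, and
\eqref{eq:step} forces $\|\xi_0\|+\|\xi_1\|\le C/K$. For $K$ large, Lemma
\ref{lem:tube} applies with $\eps=0$.
\end{proof}

We fix such a $K\ge1$, with $1/K$ less than the injectivity radius, and we
introduce the caps
\[
  D^\pm(t,r)=\left\{\exp_{\gamma(t)}\xi;\
  K\|\xi\|^2\le\pm\langle\nu(t),\xi\rangle\le r\right\}.
\]
Each is the image of a cap of height $r$ in a ball of diameter $1/K$, so that
\begin{equation}
  \operatorname{vol}D^\pm(t,r)\ge r^{(n+1)/2}/C\qquad\text{for } r\le 1/K .
  \label{eq:volume}
\end{equation}
Lemma \ref{lem:step} with $\xi_1=0$ or $\xi_0=0$ gives, for every $r\le\infty$,
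\begin{equation}
  \begin{aligned}
  &T_c(q,\gamma(t+1))\le1 &&\text{if } q\in D^+(t,r),\\
  &T_c(\gamma(t-1),q)\le1 &&\text{if } q\in D^-(t,r).
  \end{aligned}
  \label{eq:balls}
\end{equation}

\section{The minimal time for currents of class $C^{1,1}$}
\label{sec:c11}

\subsection{Long minimizers and abnormal geodesics}

\begin{proposition}
Every minimizer $\gamma:[0,T]\to M$ satisfies $\int_0^Th(t)^n\,\dd t\le C$, where
$C$ does not depend on $T$.
\label{prop:abnormal}
\end{proposition}

\begin{proof}
We can assume $h>0$. Note that $h\le C$ and $|\dot h|\le\Lambda h$. Let $\kappa$ be
a small constant, let $1\le t\le T-2$, and set $\theta=\theta(t)=\kappa h(t)$. Take
$q\in D^+(t,\theta^2)$ and let $\xi(s)=\exp_{\gamma(s)}^{-1}q$ for
$t\le s\le t+\theta$. Then $\|\xi\|\le C\theta$ and $\xi'=-\dot\gamma+O(\theta)$, so
that the derivative of $\langle\nu,\xi\rangle$ is $-h(t)+O(\theta)$. At
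$s=t+\theta$ we get, for $\kappa$ small enough,
\[
  \langle\nu,\xi\rangle\le-\left(\kappa^{-1}-C\right)\theta^2\le-K\|\xi\|^2 ,
\]
that is $q\in D^-(t+\theta,\infty)$. By \eqref{eq:balls} and the minimality of
$\gamma$,
\[
  t\le T_c(\gamma(0),q)\le t+\theta .
\]
Set $t_0=1$ and $t_{j+1}=t_j+2\theta(t_j)$ as long as $t_j\le T-2$. The caps
$D^+(t_j,\theta(t_j)^2)$ are pairwise disjoint, hence
$\sum_j\theta(t_j)^{n+1}\le C$ by \eqref{eq:volume}. The integral of $h^n$ over
$[t_j,t_{j+1}]$ is at most $C\theta(t_j)^{n+1}$, and the result follows.
\end{proof}

Let $\mathcal V$ be any neighbourhood, in the unit sphere bundle, of the set
$1+\langle\nu,F_0\rangle=0$ filled by the abnormal extremals of speed $1$. By
Proposition \ref{prop:abnormal}, the time spent by a minimizer outside
$\mathcal V$ remains bounded as $c$ decreases to $1$. The blow-up of $T_c$
therefore takes place along the abnormal geodesics.

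\subsection{The upper bound}
\label{sec:upper}

\begin{lemma}
For every small enough $\eps>0$ there is a duration $\Delta\le C\eps^{-1/2}$ with
the following property. To each interval $[t,t+\Delta]\subset[0,T]$ corresponds a
compact set $D$ of volume at least $\eps^{(n+1)/4}/C$, every point of which lies
on a $(c+\eps)$-trajectory of duration $\Delta$ from $\gamma(t)$ to
$\gamma(t+\Delta)$.
\label{lem:cap}
\end{lemma}

\begin{proof}
Let $\rho=\kappa\sqrt\eps$, where $\kappa$ is a small constant. We set
$\Delta=4\rho/\eps+4$ and $[t_-,t_+]=[t+2,t+\Delta-2]$. On this interval we define
\[
  \zeta_+(s)=\frac{\eps}{2\|p(s)\|}\int_{t_-}^s\|p\|,\qquad
  \zeta_-(s)=-\frac{\eps}{2\|p(s)\|}\int_s^{t_+}\|p\| .
\]
Both fields $\xi=\zeta_\pm\nu$ satisfy
$\frac{\dd}{\dd s}\langle p,\xi\rangle=\eps\|p\|/2$. As long as
$|\zeta_\pm|\le\rho$, they also satisfy
\[
  K_0\left(\|\xi\|^2+\|\xi'\|^2\right)\le C(\kappa^2\eps+\eps^2)\le\eps/2,
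\]
provided $\kappa$ and $\eps$ are small, and \eqref{eq:tube} holds. At a time where
$\|p\|$ is minimal on $[t_-,t_+]$ one has
\[
  \zeta_+-\zeta_-\ge\frac\eps2\,(t_+-t_-)=2\rho .
\]
Hence one of the two following cases occurs.

{\it Case where $\zeta_+$ takes the value $\rho$.}
Let $s$ be the first such time. We follow $\gamma$ up to $t_-$, and then
$\exp(\zeta_+\nu)$ up to $s$. Take $D=D^+(s+1,\kappa'\rho)$, where $\kappa'$ is a
small constant, and let $\exp\xi_1\in D$. Both $\langle\nu,\xi_1\rangle$ and
$K\|\xi_1\|^2$ are at most $\kappa'\rho$. Thus \eqref{eq:step} holds at time $s$
with $\xi_0=\rho\,\nu(s)$, if $\kappa'$ and $\eps$ are small, and we reach
$\exp\xi_1$ at time $s+1$. Lemma \ref{lem:step} then brings us to $\gamma(s+2)$ at
time $s+2$, and we finish along $\gamma$.

{\it Case where $\zeta_-$ takes the value $-\rho$.}
Let $s$ be the last such time and take $D=D^-(s-1,\kappa'\rho)$. In the same way,
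Lemma \ref{lem:step} joins $\gamma(s-2)$ to any point of $D$, and this point to
$\exp(-\rho\,\nu(s))$. We then follow $\exp(\zeta_-\nu)$ up to $\gamma(t_+)$, and we
finish along $\gamma$.

In both cases the volume of $D$ is estimated by \eqref{eq:volume}.
\end{proof}

\begin{theorem}
Let $M$ be closed and let $F_0$ be of class $C^{1,1}$. There is a constant $C$,
depending only on $(M,g)$ and $\Lambda$, such that for $1\le c\le2$ and
$0<\eps\le1$,
\[
  T_c(q_0,q_1)<\infty\quad\Longrightarrow\quad
  T_{c+\eps}(q_0,q_1)\le C\,\eps^{-(n+3)/4}.
\]
In particular $\Theta(\eps)\le C\eps^{-(n+3)/4}$ and $\beta(F_0)\le(n+3)/4$.
\label{thm:upper}
\end{theorem}

\begin{proof}
By monotonicity in the speed we can assume that $\eps$ is small. Cut a minimizer
of speed $c$ into consecutive arcs $\gamma_1,\dots,\gamma_J$ of duration $\Delta$
and a last arc of smaller duration. Let $D_j$ be the set given by Lemma
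\ref{lem:cap} for $\gamma_j$. If $D_i$ meets $D_j$, we can go at speed $c+\eps$
from the beginning of $\gamma_i$ to the end of $\gamma_j$, in time at most
$2\Delta$.

Start with $i=1$. Let $j\ge i$ be the largest index such that $D_j$ meets $D_i$,
go to the end of $\gamma_j$, and repeat with $j+1$ in place of $i$ until $j=J$. The
sets $D_i$ of the successive starting indices are pairwise disjoint, so there are
at most $C\eps^{-(n+1)/4}$ steps. Including the last arc, the total time is at
most $C\Delta\,\eps^{-(n+1)/4}\le C\eps^{-(n+3)/4}$.

The bound on $\Theta$ follows by taking the speed $c=1+\eps/2$ and the excess
$\eps/2$.
\end{proof}

\begin{remark}
The constancy of $\bm M$ was not used in this proof. Hence Theorem
\ref{thm:upper} also holds for
$\dot q=F_0(q)+\sum_iv_iF_i(q)+u$, $\|u\|\le c$, where the $F_i$ are $C^{1,1}$ and
$v$ ranges in a fixed compact convex set. It is enough to keep the control
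$v(\cdot)$ of the minimizer in the three lemmas. The constant then depends also on
the $F_i$ and on this set.
\end{remark}

\subsection{Optimality of the exponent}
\label{sec:lower}

Here the constants depend only on $n$. We use the flat metric in coordinates
$(x,z)\in(\R/\Z)^{n-1}\times\R$ and a descending current
\[
  F_0=-\left(1+V(x,z)\right)\frac{\partial}{\partial z}.
\]
At speed $1+\eps\le2$, every trajectory satisfies
\begin{equation}
  \dot z\le\sqrt{(1+\eps)^2-|\dot x|^2}-1-V\le\eps-V-\tfrac14|\dot x|^2 .
  \label{eq:climb}
\end{equation}
We shall place islands of weak current along a long curve. The ship loses
height each time it passes from one island to the next, and it must regain this
height at a rate of order $\eps$. The use of a curve which fills a region at a
scale set by the smoothness recalls Whitney's example \cite{whitney}.

\begin{lemma}
There are constants $L$ and $C$ such that, for $0<a\le1$ and every integer
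$N\ge\max\{3,1/a\}$, there is a $C^\infty$ function $V$ supported in $0<z<a$ with
the following properties.
\begin{enumerate}
  \item $\|V\|_{C^2}\le C$ and $|V|\le CN^{-2}$.
  \item At every speed $c>1$, each point of the level $z=a$ is accessible from
    each point of the level $z=0$, within $0\le z\le a$.
  \item At speed $1+(LN)^{-4}$, a trajectory from $z=0$ to $z=a$ has duration at
    least $a\,N^{n+3}/C$.
\end{enumerate}
\label{lem:slab}
\end{lemma}

\begin{proof}
{\it Normalization.}
Set $C_0=7n$, $C_1=5C_0+8$ and $L=4C_1+2C_0+4$. We use the scales and the
coordinates
\[
  \ell=\frac1{LN},\qquad\tau=\ell^2,\qquad X=\frac x\ell,\qquad Z=\frac z\tau .
\]
Distances are Euclidean in $(X,Z)\in(\R/LN\Z)^{n-1}\times\R$. Note that
$\ell\le a/L$.

Let $\Gamma$ be a simple path along the edges of the grid $L\Z^n$, parameterized
by arc length, on which $Z$ is nondecreasing. We require that it visits, one
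horizontal layer after the other, all the vertices with $a/3\le z\le2a/3$, and
that it is a vertical ray before and after. There are at least $a/(4L\tau)$
layers, each with $N^{n-1}-1$ horizontal edges of $\Gamma$. Two edges without a
common vertex are at distance at least $L$, so that
\begin{equation}
  |\Gamma(s)-\Gamma(s')|<L\quad\Longrightarrow\quad
  |s-s'|\le2\,|\Gamma(s)-\Gamma(s')| .
  \label{eq:snake}
\end{equation}

By mollification we choose $P(X,Z)$ with values in $[-1,1]$ and with first and
second derivatives bounded by $C$, equal to $-1$ at distance at most $1$ from
$\Gamma$ and to $1$ at distance at least $2$. We fix a smooth function $\chi$ with
values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. We define
\[
  U(X)=\frac1{16}\sum_{i=1}^{n-1}\sin^2(\pi X_i),\qquad
  V=\chi(z/a)\left(\tau\,U(X)+\tau^2P(X,Z)\right).
\]
Property (1) follows from $\tau=\ell^2\le a^2$.

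{\it Accessibility.}
Let $c>1$. The current is weak on the levels $z=0$ and $z=a$. It is also weak at
the points within distance $1$ of $\Gamma$ for which $X$ is integral, because
$-\tau^2\le V\le0$ there. Hence the ship can follow the vertical parts of $\Gamma$.

On a horizontal edge, it goes from one integral value of $X$ to the next with
$|\dot X|=1/4$ and $\dot Z=-U-|\dot X|^2$. This motion lowers $Z$ by at most $1/2$,
so that $P=-1$ and $\chi=1$ along it. The required control is
$(\dot x,\,1-\tau^2-|\dot x|^2)$, whose norm is at most $1$. The ship then climbs
back to $\Gamma$. This proves (2).

{\it Lower bound.}
Consider a trajectory of speed $1+\tau^2$ from $z=0$ to $z=a$. We keep a subarc,
of duration $T$, which goes from $z=a/4$ to $z=3a/4$ and lies strictly between
these levels at interior times. By \eqref{eq:climb},
\begin{equation}
  \dot Z\le\tau(1-P)-U-\tfrac14|\dot X|^2\le\tau(1-P)-\sqrt U\,|\dot X| .
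  \label{eq:loss}
\end{equation}
We call $\mathcal L=\int\sqrt U|\dot X|\,\dd t$ the loss of an arc. A variation of
one unit of a coordinate $X_i$ causes a loss at least $1/(2\pi)$. Hence the
horizontal distance between the ends of an arc is at most $C_0(\mathcal L+1)$.

Let $E$ be the closed set of times at which the ship is within distance $2$ of
$\Gamma$. Outside $E$ one has $\dot Z\le-\sqrt U|\dot X|\le0$. In particular $E$
contains the initial and the final time. For a vertex $\Gamma(s_k)$ with
$a/3\le z\le2a/3$, let $t_k$ be the first time at which the ship is within
distance $2$ of a point $\Gamma(s')$ with $s'\ge s_k$. These times exist, they are
larger than the initial time, and they are ordered like the vertices. We claim
that at time $t_k$ the ship is within distance $2C_1+2$ of $\Gamma(s_k)$.

At each time $t<t_k$ of $E$, the ship is within distance $2$ of a point
$\Gamma(s)$ with $s<s_k$. If such times accumulate at $t_k$, we can arrange that
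$|\Gamma(s)-\Gamma(s')|\le5$. Otherwise let $t$ be the last of them. Since $Z$ is
nondecreasing along $\Gamma$, one has $Z(t_k)-Z(t)\ge-4$. By \eqref{eq:loss}, the
loss on $[t,t_k]$ is then at most $4$, and $|Z(t_k)-Z(t)|\le4$. In both cases
$|\Gamma(s)-\Gamma(s')|\le C_1$. Now \eqref{eq:snake} gives
$s'-s_k\le s'-s\le2C_1$, which proves the claim.

If $\Gamma(s_k)$ and $\Gamma(s_{k+1})$ are the ends of a horizontal edge, the
positions of the ship at $t_k$ and $t_{k+1}$ are at horizontal distance at least
$L-4C_1-4=2C_0$. The loss on $[t_k,t_{k+1}]$ is therefore at least $1$. Summing
over these edges and integrating \eqref{eq:loss} on the whole subarc, we obtain
\[
  2\tau T\ge\mathcal L\ge\frac{a}{4L\tau}\left(N^{n-1}-1\right).
\]
Since $\tau^{-2}=(LN)^4$, this proves (3).
\end{proof}

\begin{theorem}
Let $n\ge2$, let $M$ be the flat torus $(\R/\Z)^{n-1}\times\R/2\Z$, and let
$q_0=(0,0)$ and $q_1=(0,1)$. There is a constant $C$ such that:
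\begin{enumerate}
  \item For each small $\eps>0$ there is a $C^\infty$ current, with $C^2$ norm at
    most $C$, for which $c^*(q_0,q_1)\le1$ and
    $T_{1+\eps}(q_0,q_1)\ge\eps^{-(n+3)/4}/C$.
  \item There is a single current of class $C^{1,1}$ for which $c^*(q_0,q_1)=1$
    and, for all small $\eps>0$,
    \[
      T_{1+\eps}(q_0,q_1)\ge\frac{\eps^{-(n+3)/4}}{C\log^2(1/\eps)} .
    \]
    Its exponent is $\beta(F_0)=(n+3)/4$.
\end{enumerate}
\label{thm:lower}
\end{theorem}

\begin{proof}
Fix a smooth $2$-periodic function $f$ with $f=1$ on $[0,1]$ and $f(-1/2)=-3$.
We take
\begin{equation}
  F_0=-\left(f(z)+V(x,z)\right)\frac\partial{\partial z},
  \label{eq:torus}
\end{equation}
where $V$ vanishes outside $0<z<1$. At speed at most $2$, the level $z=-1/2$ cannot
be crossed downwards. Hence every trajectory from $q_0$ to $q_1$ crosses the band
$0\le z\le1$ upwards.

For (1), we apply Lemma \ref{lem:slab} with $a=1$ and the largest $N$ such that
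$(LN)^{-4}\ge\eps$.

For (2), we divide the band into consecutive bands of heights
$a_j=1/(j(j+1))$, $j\ge1$. In the $j$-th one we use Lemma \ref{lem:slab} with
$N_j=2^{j+2}$. The resulting functions have disjoint supports, are bounded in
$C^2$ and tend uniformly to $0$, so their sum $V$ is $C^{1,1}$. At speed $1+\eps$,
one has $|V|\le\eps/2$ in all but finitely many bands, and the remaining ones
can be crossed by property (2) of the lemma. Thus $c^*(q_0,q_1)\le1$. Property (3),
for the largest $j$ such that $(LN_j)^{-4}\ge\eps$, gives the lower bound. This
bound tends to infinity, so that $c^*(q_0,q_1)=1$. The value of $\beta(F_0)$
follows from Theorem \ref{thm:upper}.
\end{proof}

\section{The minimal time for smooth currents}
\label{sec:smooth}

From now on $F_0$ is a fixed $C^\infty$ current, on which the constants may
depend. Taking $V=0$ in \eqref{eq:torus} gives $T_{1+\eps}(q_0,q_1)=1/\eps$. Hence,
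in every dimension, some $C^\infty$ current has exponent at least $1$.

\subsection{A brief recap about semialgebraic sets \cite{yc}}
\label{sec:recap}

Let $W$ be a polynomial of degree less than $k$ on a closed planar square $Q$ of
side $r$, and let $\lambda\in\R$. We use two facts from \cite[Chapters 4 and 5]{yc},
in which $C$ depends only on $k$.
\begin{itemize}
  \item The set $Q\cap\{W\le\lambda\}$ has at most $C$ connected components. Two
    points of a component are joined inside it by a path of length at most $Cr$.
  \item If $W$ is not constant and $\rho\le r$, the set $Q\cap\{W=\lambda\}$ is
    covered by at most $Cr/\rho$ discs of radius $\rho$.
\end{itemize}
Following Yomdin's method, we apply them to Taylor polynomials on small squares.

\subsection{The $2d$-case}

On a surface, near a point where $F_0\ne0$, we can straighten both the direction
of the current and the orthogonal direction. This gives {\it adapted coordinates}
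$(x,z)$, in which $g=g_1^2\,\dd x^2+g_2^2\,\dd z^2$ and $F_0$ is a positive multiple
of $\frac\partial{\partial z}$. Where $\|F_0\|>c$, the admissible directions at speed
$c$ are given by
\begin{equation}
  \dd z\ge\sigma_c\,|\dd x|,\qquad
  \sigma_c=\frac{g_1}{c\,g_2}\sqrt{\|F_0\|^2-c^2}.
  \label{eq:cone}
\end{equation}
Each of them can be followed with a velocity of norm at least
$\sqrt{\|F_0\|^2-c^2}$, and equality in \eqref{eq:cone} defines the abnormal
geodesics. The proof below replaces a trajectory by arcs close to abnormal
geodesics, which pass through a sparse set of marked points.

\begin{theorem}
Let $F_0$ be a $C^\infty$ current on a closed Riemannian surface. For every
$\delta>0$ one has $\Theta(\eps)=O(\eps^{-1-\delta})$. Thus $\beta(F_0)\le1$, and the
value $1$ is attained on a flat torus.
\label{thm:surface}
\end{theorem}

\begin{proof}
Fix an integer $k\ge2$, and let $1\le c\le2$ and $\eps$ be small. We show that the
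ends of any $c$-trajectory are joined at speed $c+13\eps$ in time at most
$C\eps^{-1-1/k}\log^2(1/\eps)$, where $C$ is independent of $c$. This implies the
bound on $\Theta$. The example has been given above.

{\it Normalization.}
We cover $\{\|F_0\|\ge1\}$ by finitely many relatively compact adapted charts. In
terms of these charts we fix a large constant $R$ and a small constant $\theta$.
Set $V=\|F_0\|^2-c^2$, and let $r$ be a small constant multiple of $\eps^{1/k}$. We
cover $M$ by $O(r^{-2})$ coordinate squares $Q$ of side $O(r)$, so that every ball
of radius $r$ lies in one of them. On each $Q$, the function $V$ differs by at most
$\eps$ from a Taylor polynomial $V_Q$ of degree less than $k$.

If $V(q)\ge20\eps$, let $\rho(q)$ be the largest number $\rho=2^{-j}r/(4R)$, with
$j\ge0$ an integer, such that
\[
  V(q)/2\le V\le2V(q)\quad\text{on } B(q,2R\rho).
\]
Since $V$ is Lipschitz, $\rho(q)\ge\eps/C$, so $\rho$ takes $O(\log(1/\eps))$
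values. At a point of $B(q,R\rho)$, the Taylor polynomial of $V$ of degree $k-1$ is
bounded by $2V(q)+C\rho^k\le CV(q)$ on a ball of radius $\rho$. By equivalence of
norms on polynomials,
\begin{equation}
  \|\nabla V\|\le C\,V(q)/\rho\quad\text{on } B(q,R\rho).
  \label{eq:gradient}
\end{equation}

We cut the trajectory into consecutive arcs as follows. An arc starting at $q$ is
{\it calm} if $V(q)<20\eps$, and it then stops when $V=21\eps$ or when the distance
to $q$ reaches $r$. Otherwise it is {\it strong}, and it stops when the distance
to $q$ reaches $\rho(q)$. Each complete arc lasts at least $\eps/C$, so there are
finitely many arcs. If the last arc is strong and incomplete, we keep it
unchanged. Its duration is at most $C/\eps$, because $\dot z\ge\eps/C$ along it.

We shall give every other arc a label, and every label a cost, with this
property. If two arcs, possibly equal, have the same label, one can go at speed
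$c+13\eps$ from the beginning of the first to the end of the second, in a time not
exceeding the cost. If we always jump to the last arc carrying the present label,
we use each label at most once. It then remains to bound the sum of all costs.

{\it Case of a calm arc.}
The arc lies in a connected component of a set $Q\cap\{V_Q\le22\eps\}$, and this
component is its label. There $\|F_0\|\le c+12\eps$, so that at speed $c+13\eps$ the
ship can move in any direction with a velocity of norm $\eps$. By Section
\ref{sec:recap} we can take the cost $Cr/\eps$, and there are $O(r^{-2})$ labels.
Their total cost is $O(\eps^{-1}r^{-1})$.

{\it Counting the strong scales.}
For each value $\rho$, choose a maximal $\rho$-separated subset $\mathcal N_\rho$ of
$\{q;\ \rho(q)=\rho\}$. We claim that
\begin{equation}
  \operatorname{card}\mathcal N_\rho\le\frac{C\log(1/\eps)}{r\rho}.
  \label{eq:count}
\end{equation}
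This is clear for $j=0$. If $j\ge1$, then by maximality of $\rho(q)$ the function
$V$ takes on $B(q,4R\rho)$ all the values of an interval $[v,2v]$ with
$v\ge10\eps$. This ball lies in a square $Q$, and $V_Q$ takes on it all the values
of $[1.1v,1.9v]$. Hence $V_Q$ is not constant, and the ball meets one of the
$O(\log(1/\eps))$ curves $V_Q=(3/2)^i\eps$, with $i$ a nonnegative integer. The
claim follows from Section \ref{sec:recap}, by summing over the squares.

To each $\bar q\in\mathcal N_\rho$ we attach $v=V(\bar q)$ and an adapted chart. The
{\it marks} of $\bar q$ are the points of $B(\bar q,2R\rho)$ which belong to a grid
of mesh $\theta\rho/3$ in $x$ and of mesh
\[
  w=\kappa\,\eps\rho/\sqrt v
\]
in $z$, where $\kappa$ is a small constant. There are $O(\sqrt v/\eps)$ marks.

{\it Case of a strong arc.}
Let the arc go from $q$ to $\tilde q$, let $\rho=\rho(q)$, and take
$\bar q\in\mathcal N_\rho$ within distance $\rho$ of $q$. On $B(q,R\rho)$ the
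function $V$ is comparable to $v$, and $\|F_0\|^2-(c+\eps)^2\ge V/2$. By
\eqref{eq:cone} and \eqref{eq:gradient}, one has on this ball
\begin{equation}
  \sigma_c-\sigma_{c+\eps}\ge\frac{\eps}{C\sqrt v},\qquad
  \|\nabla\sigma_{c+\eps}\|\le\frac C\rho .
  \label{eq:gap}
\end{equation}
We show that $q$ is joined to $\tilde q$ through a mark of $\bar q$ by a curve of
length $O(\rho)$ in this ball, whose directions are admissible at speed $c+\eps$.
Write $q=(x_0,z_0)$ and $\tilde q=(x_1,z_1)$, and note that $z_1>z_0$.

If $|x_1-x_0|\le\theta\rho$, then $z_1-z_0$ is comparable to $\rho$. We take the
broken line through a mark closest to the midpoint. It satisfies \eqref{eq:cone}
because $\theta$ is small.

Otherwise, assume for instance that $x_1-x_0>\theta\rho$. Let $z=\varphi(x)$ be the
abnormal geodesic through $q$ given by $\varphi'=\sigma_c(x,\varphi)$. Since $R$ is
large, it stays in $B(q,R\rho/2)$ over the range of $x$ covered by the arc. Along
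the arc, \eqref{eq:cone} gives
\[
  \frac{\dd}{\dd t}\left(z-\varphi(x)\right)
  \ge\left(\sigma_c(x,z)-\sigma_c(x,\varphi(x))\right)|\dot x|,
\]
and Gronwall's lemma yields $z_1\ge\varphi(x_1)$. Some mark has its abscissa in the
middle third of $[x_0,x_1]$ and lies at vertical distance at most $w$ from the graph
of $\varphi$. Hence there is a piecewise affine function $\psi$, vanishing at $x_0$
and $x_1$, with $|\psi|\le w$ and $|\psi'|\le3w/(\theta\rho)$, such that the graph of
$\varphi+\psi$ contains this mark. By \eqref{eq:gap},
\[
  (\varphi+\psi)'-\sigma_{c+\eps}(x,\varphi+\psi)
  \ge\frac{\eps}{C\sqrt v}-\frac{Cw}{\rho}\ge0
\]
for $\kappa$ small. We follow this graph, and then the vertical segment from
$(x_1,\varphi(x_1))$ to $\tilde q$.

In both situations the curve is travelled in time $O(\rho/\sqrt v)$. The label of
the arc is the pair formed by $\bar q$ and the mark, and its cost is
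$C\rho/\sqrt v$.

{\it Summation.}
The labels attached to one point of $\mathcal N_\rho$ have total cost
$O(\rho/\eps)$. By \eqref{eq:count}, each value of $\rho$ contributes
$O(\eps^{-1}r^{-1}\log(1/\eps))$. The sum of all costs is therefore
$O(\eps^{-1}r^{-1}\log^2(1/\eps))$, as required.
\end{proof}

\subsection{The case of large dimension}

A fixed smooth current cannot contain the islands of Section \ref{sec:lower} at
all scales. In large dimension, however, the small scales can be produced by the
dynamics of the abnormal geodesics on a barrier. We shall make this dynamics
count. The encoding of a machine by affine maps is due to Moore \cite{moore}, and
the relation between noise and usable memory appears in \cite{ab}.

Recall that a $\delta$-chain of a map $\Psi$ is a sequence $(x^j)$ such that
$x^{j+1}$ is within distance $\delta$ of $\Psi(x^j)$ for all $j$.

\begin{lemma}
Let $m\ge1$ and $B\ge2$ be integers, and set $\lambda=2B+3$. There is a $C^\infty$
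diffeomorphism $\Psi$ of $(\R/2\Z)^{m+2}$, isotopic to the identity, with the
following property. For every large integer $s$, there are a point $x^0$ and a
point $\tilde x$ of its forward orbit such that every $\delta$-chain from $x^0$ to
$\tilde x$, with $\delta<\lambda^{-s-2}/(4m(s+1))$, has at least $B^{ms}-1$ steps.
\label{lem:counter}
\end{lemma}

\begin{proof}
{\it The counter.}
We use stacks numbered $0,\dots,m$, whose symbols are the digits $0,\dots,B-1$ and
a separator $\#$. A round starts with a carry equal to $1$. For $i=1,\dots,m$ it
performs two phases, in which each step pops one symbol.
\begin{itemize}
  \item Pop stack $i$. If the symbol is a digit, add the carry, push the result
    modulo $B$ on stack $0$, update the carry and repeat. If it is $\#$, push two
    symbols $\#$ on stack $i$ and end the phase.
  \item Pop stack $0$. If the symbol is a digit, push it on stack $i$ and repeat.
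    If it is $\#$, push two symbols $\#$ on stack $0$ and end the phase.
\end{itemize}
The rounds are repeated forever. There are finitely many states (the index, the
phase and the carry), and an {\it instruction} is a state together with the popped
symbol.

Initially, each of the stacks $1,\dots,m$ holds $s$ zeros above infinitely many
separators, and stack $0$ holds only separators. A round then has $N=2m(s+1)$
steps. It reads a number with $ms$ digits and adds $1$ to it modulo $B^{ms}$. The
sequence of instructions is periodic and contains $B^{ms}$ different blocks of
length $N$. Its least period $\Pi$ is therefore at least $B^{ms}$.

{\it The diffeomorphism.}
We identify $\#$ with $B$ and set $\pi_b(t)=(t+2b+1)/\lambda$ for $0\le b\le B$. The
intervals $\pi_b([0,1])$ are disjoint and lie in $[1/\lambda,1-1/\lambda]$. A stack
with symbols $b_1,b_2,\dots$, read from the top, is encoded by the limit of
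$\pi_{b_1}\circ\dots\circ\pi_{b_j}(0)$. A push then applies some $\pi_b$, and a pop
applies its inverse. One more coordinate $y$ encodes the state $\sigma$, through
disjoint closed intervals $J_\sigma\subset[0,1]$.

To the instruction $(\sigma,b)$ we associate the box in which $y\in J_\sigma$, the
popped coordinate is in $\pi_b([0,1])$, and the others are in $[0,1]$. On this box,
$\Psi$ performs the prescribed pop and pushes. It maps $J_\sigma$, by an increasing
affine map, into the interior of the interval of the next state, and we choose
these images to be disjoint for different instructions. We have thus defined
orientation preserving affine maps on finitely many disjoint boxes, with disjoint
images. By the disc theorem \cite[Chapter 8]{hirsch}, they extend to a
diffeomorphism isotopic to the identity, which does not depend on $s$.

{\it Chains.}
Let $x^0$ encode the initial configuration and let $\tilde x=\Psi^{\Pi-1}(x^0)$. We
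show by induction that a $\delta$-chain from $x^0$ visits the same boxes as the
orbit of $x^0$. For the coordinate $y$ this is clear, since $\delta$ is small.

On a stack, an error is multiplied by $\lambda$ at each pop and divided by
$\lambda$ at each push. The number of digits on the stack stays between $0$ and
$s$, and at least one separator is doubled on it in any $N$ consecutive steps.
Hence, during $j$ consecutive steps, the number of pushes minus the number of pops
is at least $\lfloor j/N\rfloor-s$. The accumulated error is at most
\[
  \delta\sum_{j\ge0}\lambda^{s-\lfloor j/N\rfloor}\le2N\lambda^s\delta<\lambda^{-2}.
\]
In the stack coordinates, the orbit stays at distance at least $\lambda^{-2}$ from
the boundary of its box. This completes the induction.

If a chain reaches $\tilde x$ in $j$ steps, we continue it by the orbit of
$\tilde x$. It follows that the shifts by $j$ and by $\Pi-1$ of the sequence of
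instructions coincide. Thus $j\equiv\Pi-1$ modulo $\Pi$, and $j\ge B^{ms}-1$.
\end{proof}

\begin{theorem}
Let $n\ge5$ and $\beta<(n-4)/4$. On the flat torus $(\R/2\Z)^n$ there is a
$C^\infty$ current such that $\Theta(\eps)\ge\eps^{-\beta}$ for all small $\eps>0$.
\label{thm:smooth}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:counter} with $m=n-4$ and use coordinates $(x,\theta,z)$,
where $x\in(\R/2\Z)^{n-2}$. Since $\Psi$ is isotopic to the identity, it is the
return map to $\theta=0$ of a smooth field $\frac\partial{\partial\theta}+G(x,\theta)$,
with $G$ tangent to the factor $x$. Take a smooth $2$-periodic function $f$ with
$f(z)=1+z^2$ for $|z|\le1/2$ and $f(-1)=-3$, and set
\[
  F_0=3\left(\frac\partial{\partial\theta}+G\right)-f(z)\frac\partial{\partial z}.
\]
At speed $1$, the control $u=\frac\partial{\partial z}$ fills the barrier $z=0$ with
abnormal geodesics, whose return map is $\Psi$. One of them joins $q_0=(x^0,0,0)$ to
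$q_1=(\tilde x,0,0)$, so that $c^*(q_0,q_1)\le1$.

Consider a trajectory of speed $1+\eps$ from $q_0$ to $q_1$, and let $v$ be the
$(x,\theta)$-component of its control. For $|z|\le1/2$ one has, as in
\eqref{eq:climb},
\[
  \dot z\le\eps-z^2-\tfrac14|v|^2 .
\]
The ship cannot rise above $z=\sqrt\eps$. If it went below $z=-\sqrt\eps$, it could
neither come back nor cross $z=-1$. Hence $|z|\le\sqrt\eps$ along the trajectory.

Since $1\le\dot\theta\le5$, each turn in $\theta$ lasts between $2/5$ and $2$. Over
one turn the inequality above gives $\int|v|^2\le C\sqrt\eps$, hence
$\int|v|\le C\eps^{1/4}$. Moreover $\dd x/\dd\theta=G+O(|v|)$. By Gronwall's lemma,
the successive passages through $\theta=0$ form a $C\eps^{1/4}$-chain from $x^0$ to
$\tilde x$.

We choose the largest $s$ for which Lemma \ref{lem:counter} applies to such chains.
Then $s$ is equivalent to $\log(1/\eps)/(4\log\lambda)$ and
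$\Theta(\eps)\ge\frac25(B^{ms}-1)$. Therefore
\[
  \liminf_{\eps\to0}\frac{\log\Theta(\eps)}{\log(1/\eps)}
  \ge\frac{n-4}{4}\cdot\frac{\log B}{\log(2B+3)},
\]
which exceeds $\beta$ when $B$ is large.
\end{proof}

\begin{remark}
In Theorem \ref{thm:smooth} the current is fixed but the end points depend on
$\eps$. In Theorem \ref{thm:lower}(2) both are fixed.
\end{remark}

\section{Conclusion}

We have estimated the time minimal value function of Zermelo problems on closed
manifolds near a positive threshold of accessibility, where long minimizers
follow the abnormal geodesics.

For currents of class $C^{1,1}$ the largest exponent is $(n+3)/4$. The upper bound
rests on the curvature of the control domain, which turns a small lead along the
adjoint vector into a much larger lateral displacement. A chain of islands of weak
current shows that this argument loses nothing.

For $C^\infty$ currents the largest exponent is $1$ on surfaces. For $n\ge3$ the
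supremum of the exponents lies between $\max\{1,(n-4)/4\}$ and $(n+3)/4$, and we
have not determined its exact value. The blow-up as the speed tends to a threshold
equal to zero is a different problem, which is not treated here.

\end{document}
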